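\documentclass[3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\begin{frontmatter}

\title{Observability of the Voter Model: the density of opinions determines a
random network at generic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what can be learned about a stochastic system on a network from one
anonymous quantity, the fraction of agents holding opinion 1. We consider
synchronous voter models on undirected graphs, with unknown and possibly
agent-dependent rules which, without noise, are deterministic exactly when the
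neighborhood is unanimous. Under an explicit separation condition, the law of
the density process determines the graph and all the rules, up to relabelling.
This holds without noise from a random initial state, and in the steady state
for all noise levels outside a finite set that depends on the two systems
compared. The condition holds with high probability on random $d$-regular
graphs, for every fixed $d\ge3$ and all rules. For the linear rule it holds
with high probability on $G(n,p)$ for $(1+\delta)\log n/n\le p\le1/2$, and on
any graph with degrees at most $n/20$ once random links are added with
probability $n^{\delta-1}\le p\le1/2$. The results concern exact
identifiability and give no bound on the observation time.
\end{abstract}

\begin{keyword}
observability \sep network reconstruction \sep voter model \sep random graphs
\end{keyword}
\end{frontmatter}

\section{Introduction}

The control of a complex system starts with knowing who influences whom, and
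this often has to be learned by observation alone. Toupance, Lef\`evre and
Chopard~\cite{TLC} proposed to rank the agents of a noisy voter model by the
time-delayed information between the opinion of one agent and the total vote
of the others. They supported this non-intrusive approach with simulations and
with an analysis of the line. As a further goal they named systems in which
both the topology and the dynamics are unknown.

Here we study that problem using only a part of their data, the density
$\rho(t)$ of opinion 1. The observer sees a sequence of polls and never learns
the vote of any individual. This seems very little. On a regular graph with the
linear rule, the expected density obeys a closed scalar equation, so that its
observability matrix has rank one. Its autocorrelation is the same for all
regular graphs.

We show that the full law of the density nevertheless determines the system.
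Theorem~\ref{thm:main} recovers the graph and the rule of every agent, for
synchronous dynamics on undirected graphs which satisfy a separation
condition. In the steady state, finitely many noise levels must be excluded
for each competing system. Theorem~\ref{thm:random} verifies the condition,
with high probability, for random regular graphs and sparse binomial graphs
with arbitrary rules of the class defined in section~\ref{sect:voter}. For the
linear rule it also covers dense random graphs and random perturbations of
prescribed graphs. For these systems the effect of any forcing strategy is
therefore determined, up to the names of the agents, by passive and anonymous
data.

The main idea is a forced return. Without noise, suppose that a single agent
$u$ holds opinion 1, and that the opinion spreads as far as it possibly can in
$r$ steps. Then $u$ is certain to hold it $r$ steps later. If the poll counts
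one supporter at that time, this supporter must be $u$. The observer can thus
test the same anonymous agent again and again, and repeated tests tell the
agents apart.

Earlier reconstruction methods for the voter model observe the individual
opinions. This is the case for the numerical method of~\cite{TCL}, the
estimators of Vojnovic and Zhou~\cite{VZ}, and the recovery threshold of Du,
Ha and Sol\'e-Pi~\cite{DHS}. For aggregate data, there are limit theorems for
the density~\cite{PR}, and methods that infer the class of a network from
epidemic counts~\cite{DL}. The closest result to ours is due to Benjamini,
Helman Tov and Zhukovskii~\cite{BHZ}, who observe one fixed vertex of the
linear model. They prove that two independent uniform random graphs are
distinguished with high probability, for almost every noise. We use a
different observation, compare a graph with all other graphs at once, allow
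bounded degrees, and do not assume that the rules are known.

We borrow from~\cite{BHZ} the use of analytic dependence on the noise. That
paper also uses divisibility to separate rational statistics. The description
of a hidden Markov chain by products of matrices is classical~\cite{BK}, and
the separation of the vertices of a random graph by the sizes of their
neighborhoods is due to Bollob\'as~\cite{Bol82}.

Section~\ref{sect:voter} defines the model. Section~\ref{sect:density} proves
the reconstruction theorem, and section~\ref{sect:random} verifies its
hypothesis on random graphs. Section~\ref{sect:control} returns to control
theory and to the influence of an agent, and shows that some hypothesis on the
graph is necessary.

\section{Voter Model}\label{sect:voter}

There are $n$ agents on a finite undirected graph $G$ with vertex set $V$.
Self-loops are allowed. Agent $i$ has a nonempty neighborhood $N_i$ of size
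$d_i$, and an opinion $s_i(t)\in\{0,1\}$. The local and global densities are
\[
\rho_i(t)=\frac1{d_i}\sum_{j\in N_i}s_j(t),\qquad
\rho(t)=\frac1n\sum_{i\in V}s_i(t).
\]
Each agent has a \emph{rule} $f_i:\{0,1/d_i,\dots,1\}\to[0,1]$ such that
\begin{equation}\label{eq:rule}
f_i(0)=0,\qquad f_i(1)=1,\qquad 0<f_i(x)<1\quad\text{for }0<x<1 .
\end{equation}
No monotonicity or symmetry is assumed. Given the state at time $t$, all
agents update independently, and
\begin{equation}\label{eq:dyn}
s_i(t+1)=1\quad\text{with probability }\epsilon+(1-2\epsilon)f_i(\rho_i(t)),
\end{equation}
where $0\le\epsilon<1/2$ is the noise. The \emph{linear rule} $f_i(x)=x$ gives
the model studied in~\cite{TLC}.

A \emph{system} $\Sigma$ is a graph together with its rules. Two systems are
isomorphic if some graph isomorphism carries the rules of one to the rules of
the other. We identify a configuration with the set $S$ of agents holding
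opinion 1. We write $Q_\epsilon(S,T)$ for the transition matrix, and $Q=Q_0$.

For $\epsilon>0$ all entries of $Q_\epsilon$ are positive, so there is a
unique steady state. By the ergodic theorem, one infinite record of $\rho$
almost surely determines the law of the stationary density process.

\section{Characterisation of the agents by the density}\label{sect:density}

\subsection{Extreme configurations and signatures}

Let $N^r(u)$ be the set of endpoints of walks of length exactly $r$ from $u$,
a self-loop being a possible step. For $S\subseteq V$, put
\[
N^r(S)=\bigcup_{u\in S}N^r(u),\qquad I^r(S)=\{x: N^r(x)\subseteq S\}.
\]

\begin{lemma}\label{lem:support}
We have $Q(S,T)>0$ if and only if $I^1(S)\subseteq T\subseteq N^1(S)$. For
every $r\ge1$, $Q^r(S,T)>0$ implies $I^r(S)\subseteq T\subseteq N^r(S)$, and
both $T=I^r(S)$ and $T=N^r(S)$ have positive probability.
\end{lemma}

\begin{proof}
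By~\eqref{eq:rule}, agent $x$ adopts opinion 1 with certainty exactly when
$N_x\subseteq S$. It does so with positive probability exactly when $N_x$
meets $S$, which means $x\in N^1(S)$ because the graph is undirected. The
decisions are independent, and this gives the first claim. The maps $I^1$ and
$N^1$ are increasing, and their iterates are $I^r$ and $N^r$. The second claim
follows by induction.
\end{proof}

Since $u\in I^r(N^r(u))$, the noiseless system started from $N^r(u)$ contains
$u$ after $r$ steps. This is the forced return. We define the \emph{return
weight} and the \emph{signature} of $u$ at radius $r$ as
\[
\omega_r(u)=Q^r\big(\{u\},N^r(u)\big)\,Q^r\big(N^r(u),\{u\}\big),\qquad
\sigma_r(u)=\big(|N^r(u)|,\omega_r(u)\big).
\]
By Lemma~\ref{lem:support},
\begin{equation}\label{eq:positive}
\omega_r(u)>0\iff N^r(w)\not\subseteq N^r(u)\ \text{ for all }w\ne u .
\end{equation}
An inclusion at radius $r$ persists at radius $r+1$. Hence
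$\omega_{r+1}(u)>0$ implies $\omega_r(u)>0$.

\begin{definition}\label{def:resolved}
A system is \emph{resolved} if every agent $u$ has $d_u\ge2$ and has a radius
$R_u\ge1$ such that $\omega_{R_u}(u)>0$ and no other agent has the same
signatures $\sigma_1,\dots,\sigma_{R_u}$.
\end{definition}

If the sizes $|N^r(u)|$ already tell the agents apart, this is a property of
the graph alone, and it holds for all rules simultaneously.

\subsection{Non-intrusive reconstruction}

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a resolved system, and let $\Sigma'$ be any system which is
not isomorphic to $\Sigma$.
\begin{enumerate}
\item[(i)] For $\epsilon=0$ and independent uniform initial opinions, the two
density processes have different laws.
\item[(ii)] There is a finite set $\mathcal E(\Sigma,\Sigma')$ such that, for
$\epsilon\in(0,1/2)\setminus\mathcal E(\Sigma,\Sigma')$, the stationary
density process of $\Sigma$ at noise $\epsilon$ differs in law from that of
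$\Sigma'$ at every noise $\epsilon'\in(0,1/2)$.
\end{enumerate}
\end{theorem}

The competitor $\Sigma'$ need not be resolved. The next statement treats whole
classes of competitors at once.

\begin{corollary}\label{cor:classes}
Let a resolved system $\Sigma$ with $n$ agents be observed in the steady state
at noise $\epsilon\in(0,1/2)$.
\begin{enumerate}
\item[(a)] If $\Sigma$ is linear and $\epsilon$ lies outside a finite set
depending only on $n$, the law of $\rho$ determines $\Sigma$ among all linear
systems.
\item[(b)] If the rules of $\Sigma$ take rational values and $\epsilon$ is
transcendental, the law of $\rho$ determines $\Sigma$ among all systems whose
rules take rational values.
\item[(c)] For every $\eta>0$ there is $\epsilon_0(\Sigma,\eta)>0$ such that,
if $\epsilon<\epsilon_0$, the law of $\rho$ determines the graph of $\Sigma$
among all systems with $\eta\le f_i(x)\le1-\eta$ for $0<x<1$.
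\end{enumerate}
Here ``determines'' means up to isomorphism.
\end{corollary}

\subsection{The system without noise}

Let $\Pi_k$ be the diagonal projection on the configurations of size $k$. For
$C\subseteq V$, let $\Lambda_C$ be the diagonal projection on the
configurations $\{u\}$ with $u\in C$, so that $\Lambda_V=\Pi_1$. For a matrix
$M$ indexed by configurations, put
$\langle M\rangle=\sum_{u\in V}\sum_T M(\{u\},T)$, and let
\begin{equation}\label{eq:Phi}
\Phi_\epsilon(k_1,\dots,k_t)=
\langle Q_\epsilon\Pi_{k_1}\cdots Q_\epsilon\Pi_{k_t}\rangle .
\end{equation}
Then $\Phi_\epsilon/n$ is the probability of the successive counts
$k_1,\dots,k_t$ when the initial configuration is a uniformly chosen
singleton. Primes will refer to $\Sigma'$.

In this subsection $\Sigma$ and $\Sigma'$ both have $n$ agents, and we assume
that $\Phi_0=\Phi'_0$ for all sequences of counts. Let $\mathcal A$ be the
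algebra of pairs of matrices generated by $(Q,Q')$ and the pairs
$(\Pi_k,\Pi'_k)$. Inserting $\sum_k\Pi_k=I$ after each factor $Q$ of a
product, we obtain
\begin{equation}\label{eq:state}
\langle M\rangle=\langle M'\rangle\qquad\text{for all }(M,M')\in\mathcal A .
\end{equation}
We call a pair of sets $(C,C')$ \emph{visible} if
$(\Lambda_C,\Lambda_{C'})\in\mathcal A$. In that case $|C|=|C'|$
by~\eqref{eq:state}. The pair $(V,V')$ is visible.

\begin{lemma}\label{lem:split}
Let $(C,C')$ be visible, and suppose that $\omega_r(u)>0$ for all $u\in C$.
Then $\omega'_r>0$ on $C'$, and for every $m$ and $\omega>0$ the pair
\[
\big(\{u\in C:\sigma_r(u)=(m,\omega)\},\
\{u\in C':\sigma'_r(u)=(m,\omega)\}\big)
\]
is visible.
\end{lemma}

\begin{proof}
Let $C_m$ and $C_{\le m}$ consist of the $u\in C$ with $|N^r(u)|=m$ and
$|N^r(u)|\le m$, and similarly for $C'$. We use descending induction on $m$.
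Suppose that $(C_{\le m},C'_{\le m})$ is visible, as it is for $m=n$. Consider
\[
W=\Lambda_{C_{\le m}}\,Q^r\,\Pi_m\,Q^r\,\Pi_1
\]
and the corresponding matrix $W'$. Then $(W,W')\in\mathcal A$.

If $|N^r(u)|<m$, the row $\{u\}$ of $W$ vanishes by Lemma~\ref{lem:support}.
If $u\in C_m$, the only configuration of size $m$ that can be reached from
$\{u\}$ in $r$ steps is $N^r(u)$. After $r$ more steps the configuration
contains $u$, so if it has size one it is $\{u\}$. Therefore $W$ is diagonal,
with entry $\omega_r(u)$ for $u\in C_m$ and zero elsewhere. The same argument
applies to $W'$.

Given $\omega>0$, take a polynomial which equals 1 at $\omega$, and which
vanishes at 0 and at all other diagonal entries of $W$ and $W'$. Applying it
to $(W,W')$ shows that the pair in the statement is visible.

We now subtract all these pairs from $(C_{\le m},C'_{\le m})$. Since
$\omega_r>0$ on $C$, what remains is the visible pair
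\[
(C_{\le m-1},\ C'_{\le m-1}\cup Z'),\qquad
Z'=\{u\in C'_m:\omega'_r(u)=0\}.
\]
In the first system, $\langle\Lambda_{C_{\le m-1}}Q^r\Pi_m\rangle=0$. In the
second, the corresponding quantity is a sum of nonnegative terms, and each
$u\in Z'$ contributes a positive term by Lemma~\ref{lem:support}. Thus
\eqref{eq:state} forces $Z'=\emptyset$, and the induction continues.
\end{proof}

\begin{proposition}\label{prop:core}
If $\Sigma$ is resolved and $\Phi_0=\Phi'_0$, there is an isomorphism
$\phi:\Sigma\to\Sigma'$ such that $(\{u\},\{\phi(u)\})$ is visible for every
$u$.
\end{proposition}

\begin{proof}
We start from $(V,V')$. At stage $r=1,2,\dots$, we split by $\sigma_r$ every
pair $(C,C')$ with $|C|\ge2$. The members of such a class $C$ share the
signatures $\sigma_1,\dots,\sigma_{r-1}$. They therefore have $R_u\ge r$ and
$\omega_r(u)>0$, so that Lemma~\ref{lem:split} applies. After $\max_uR_u$
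stages all nonempty classes are singletons. The corresponding classes of $V'$
are disjoint singletons, and they define a bijection $\phi$.

Let us identify $V'$ with $V$ through $\phi$. For $(M,M')\in\mathcal A$, we
apply~\eqref{eq:state} to $\Lambda_{\{u\}}M\Lambda_{\{v\}}$ and to
$\Lambda_{\{u\}}M\Pi_0$. This gives
\begin{equation}\label{eq:entries}
M(\{u\},\{v\})=M'(\{u\},\{v\}),\qquad
M(\{u\},\emptyset)=M'(\{u\},\emptyset).
\end{equation}
All degrees of $G$ are at least two, so $Q(\{u\},\emptyset)>0$. Hence also
$Q'(\{u\},\emptyset)>0$, and $I^1(\{u\})$ is empty in both systems. In both
systems, then, the transition from $\{u\}$ to $\{v\}$ has positive probability
exactly when $v$ is a neighbor of $u$. By~\eqref{eq:entries} the graphs
coincide, self-loops included.

It remains to compare the rules. Let $1\le k<d_u$. The configurations of size
$k$ reached from $\{u\}$ in one step are the $k$-subsets $T$ of $N_u$. Such a
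set contains no neighborhood $N_x$, by $\omega_1(u)>0$
and~\eqref{eq:positive}. Thus $Q(T,\emptyset)>0$, and the independence of the
updates gives
\[
Q(T,\{u\})=\frac{f_u(k/d_u)}{1-f_u(k/d_u)}\,Q(T,\emptyset).
\]
Summing with the weights $Q(\{u\},T)$, we find
\[
\frac{f_u(k/d_u)}{1-f_u(k/d_u)}=
\frac{(Q\Pi_kQ)(\{u\},\{u\})}{(Q\Pi_kQ)(\{u\},\emptyset)} .
\]
The same formula holds in $\Sigma'$, and~\eqref{eq:entries} yields
$f_u=f'_u$.
\end{proof}

\subsection{The system with noise}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both settings the support of $\rho(0)$ is $\{0,1/n,\dots,1\}$. We may thus
assume that the two systems have the same size. By
Proposition~\ref{prop:core}, there is a sequence of counts $\mathbf k$ with
$\Phi_0(\mathbf k)\ne\Phi'_0(\mathbf k)$.

In case (i), conditioning on $\rho(0)=1/n$ makes the initial configuration a
uniform singleton. The sequence $\mathbf k$ then has different conditional
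probabilities in the two systems.

In case (ii), the event $\rho(-1)=0$ specifies the configuration at time $-1$.
Given this event, the opinions at time $0$ are independent and equal to 1 with
probability $\epsilon$. In particular $\rho(0)=0$ with conditional probability
$(1-\epsilon)^n$, so equal laws imply $\epsilon'=\epsilon$. Given
$\rho(-1)=0$ and $\rho(0)=1/n$, the configuration at time $0$ is a uniform
singleton. Equal laws therefore imply
\begin{equation}\label{eq:poly}
\Phi_\epsilon(\mathbf k)-\Phi'_\epsilon(\mathbf k)=0 .
\end{equation}
The left side is a polynomial in $\epsilon$ which does not vanish at $0$. We
take for $\mathcal E(\Sigma,\Sigma')$ the set of its roots.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
For (a), there are finitely many linear systems with $n$ agents. For (b), the
polynomial in~\eqref{eq:poly} has rational coefficients.

If (c) fails, there are noise levels $\epsilon_j\to0$ and systems $\Sigma'_j$,
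whose graphs are not isomorphic to $G$, with the same density law as $\Sigma$
at noise $\epsilon_j$. Along a subsequence the graph of $\Sigma'_j$ is
constant and its rules converge. The limiting rules satisfy~\eqref{eq:rule}.
The quantities~\eqref{eq:Phi} are continuous in the noise and in the rules, so
the limiting system has $\Phi'_0=\Phi_0$. This contradicts
Proposition~\ref{prop:core}.
\end{proof}

\section{The voter model on random graphs}\label{sect:random}

\subsection{Presentation}

\begin{theorem}\label{thm:random}
Fix $\delta>0$. Each of the following holds with probability tending to one as
$n\to\infty$.
\begin{enumerate}
\item[(a)] On a uniform random $d$-regular graph, with $d\ge3$ fixed and $dn$
even, every choice of rules gives a resolved system.
\item[(b)] On $G(n,p)$, with $(1+\delta)\log n\le np\le n^{1/20}$, every
choice of rules gives a resolved system.
\item[(c)] Let $G_0$ be any graph on $n$ vertices with degrees at most $n/20$,
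and let $n^\delta\le np\le n/2$. The linear system on $G_0\cup G(n,p)$ is
resolved.
\end{enumerate}
In (a) and (b) a prescribed set of self-loops may be added, and in (c) the
graph $G_0$ may contain self-loops.
\end{theorem}

Together, (b) and (c) cover the linear system on $G(n,p)$ for
$(1+\delta)\log n/n\le p\le1/2$, and in particular on almost every graph. In
(c), $G_0$ may be a scale-free graph.

We call a probability \emph{negligible} if it is $O(n^{-A})$ for every $A$.
For (a) and (b), we fix $u\ne w$ and explore the graph from $\{u,w\}$.
\emph{Level} $r$ consists of the vertices at distance $r$ from $\{u,w\}$, and
\emph{round} $r$ reveals the remaining edges at that level. Let
\[
F_r=\{x:\operatorname{dist}(x,w)=r<\operatorname{dist}(x,u)\}
\subseteq N^r(w)\setminus N^r(u).
\]
The sets $N^r(u)$, $N^r(w)$ and $F_r$ are known before round $r$. The set
$N^{r+1}(u)$ is known as soon as the edges at the vertices of level $r$
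outside $F_r$ have been revealed. The edges at $F_r$ can then still change
$|N^{r+1}(w)|$.

By~\eqref{eq:positive}, it suffices to find $R$ such that, with high
probability, all ordered pairs $(u,w)$ satisfy
\begin{equation}\label{eq:goal}
F_R\ne\emptyset,\qquad |N^r(u)|\ne|N^r(w)|\ \text{ for some }r\le R .
\end{equation}
The requirement of two neighbors per agent will be clear in each case.

\subsection{Regular graphs}

Put $b=d-1$, $R=\lfloor0.6\log_bn\rfloor$ and
$K=\lceil4\log_b\log n\rceil$. We use two known facts.

The first is the pairing model~\cite{Bol01}. Give each vertex $d$ half-edges
and pair them uniformly at random. The result is simple with probability
bounded away from zero, and in that case it is a uniform $d$-regular graph.
The pairs may be revealed one at a time in any adaptive order.

The second is \cite[Lemma~2.1]{LS}. With high probability, every ball of
radius $\lfloor\frac15\log_bn\rfloor$ in a uniform $d$-regular graph contains
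at most one cycle. The added self-loops play no role in distances and cycles.

Let $F_r^*$ consist of the vertices of $F_r$ which have exactly one paired
half-edge before round $r$.

\paragraph{First rounds}
We claim that the second fact implies, for all $u\ne w$ and large $n$,
\begin{equation}\label{eq:start}
|F_K^*|\ge b^{K-4}.
\end{equation}
Let $H$ be the ball of radius $2K$ around $w$. Removing $w$ from $H$ leaves at
least $d-1\ge2$ components. We choose one that does not contain $u$, and let
$x$ be a vertex in it at distance $K$ from $w$. A path of length at most $K$
from $x$ to $u$ would stay in $H$ and pass through $w$, which is impossible.
Hence $x\in F_K$.

A breadth-first tree of $H$ rooted at $w$ omits at most one edge. At depths
$1,\dots,K-1$, every vertex thus has $b$ children, except for at most two
which have $b-1\ge1$. The chosen component therefore has at least $b^{K-3}$
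vertices at depth $K$. At most one of them has two edges to the previous
level. This proves~\eqref{eq:start}.

From now on we work in the pairing model, and we show that \eqref{eq:start}
together with the failure of~\eqref{eq:goal} has negligible probability.
Conditioning on simplicity and summing over $(u,w)$ will then prove (a).

\paragraph{Growth}
A \emph{collision} is a pairing which lands on an already discovered vertex.
Let $c_r$ be the number of collisions in round $r$. For $r<R$, this round has
$O(b^r)$ pairings, each of which is a collision with conditional probability
$O(n^{-0.4})$. For $K\le r<R$ we have $b^r/\log^2n\ge\log^2n$, and the
binomial tail bound gives
\[
\mathbb P\big(c_r>b^r/\log^2n\big)\le
\big(O(n^{-0.4}\log^2n)\big)^{\log^2n}.
\]
This is negligible. We call the exploration \emph{good} as long as
\eqref{eq:start} holds and none of these bounds has been exceeded.

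Each of the $b|F_r^*|$ free half-edges at $F_r^*$ produces a member of
$F_{r+1}^*$, unless it takes part in a collision or its new vertex is hit
again in the same round. One collision affects at most two of these
half-edges. Hence $|F_{r+1}^*|\ge b|F_r^*|-2c_r$. In a good exploration it
follows that
\begin{equation}\label{eq:growth}
|F_r^*|\ge b^r\big(b^{-4}-O(1/\log n)\big)\ge b^{r-5},\qquad K\le r\le R .
\end{equation}
In particular $F_R\ne\emptyset$.

\paragraph{Separation}
Consider a round $r<R$ with $b^r\ge n^{0.55}$. We treat the half-edges at
$F_r^*$ last, and we pause when at most $n^{0.48}$ of them are still waiting.
Suppose that the exploration is good at the pause. By~\eqref{eq:growth} the
number $m$ of waiting half-edges is $n^{0.48}+O(1)$, and $N^{r+1}(u)$ is
already known.

Let $Y$ be the set of vertices known at the pause to belong to $N^{r+1}(w)$.
It has $O(b^r)$ elements. It includes at least $b^{r-5}$ vertices which were
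discovered from $F_r^*$ in this round and still have $b$ free half-edges.
Among the free half-edges other than the waiting ones, the proportion $q$ that
belongs to $Y$ is therefore of order $b^r/n$.

With probability $1-O(m^2/n)$, no two waiting half-edges are paired together.
Each remaining pairing then adds one vertex to the known part of $N^{r+1}(w)$,
unless it lands in that part. The latter event has conditional probability
$q+O(m/n)$. Coupling the pairings one by one with independent trials, we find
that the law of $|N^{r+1}(w)|$ is within $O(m^2/n)=O(n^{-0.04})$ in total
variation of the law of
\[
|Y|+m-\Bin(m,q).
\]
Here $q=o(1)$ and $mq=\Omega(n^{0.03})$, so every atom of this binomial law is
$O(n^{-0.015})$. Given the history up to a good pause, the probability that
$|N^{r+1}(w)|=|N^{r+1}(u)|$ is thus at most $n^{-0.01}$.

There are $\Omega(\log n)$ such rounds. The probability that the exploration
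stays good and that equality holds in all of them is negligible. This
proves~(a).

\subsection{Sparse binomial graphs}

Let $\lambda=np$. By Chernoff's bounds, there are constants $c=c(\delta)>0$
and $C>1$ such that, with high probability, all degrees lie in
$[c\lambda,C\lambda]$. With high probability no two vertices have three common
neighbors, since $n^5p^6\to0$. These two properties imply, for every pair
$(u,w)$, that $|F_1|\ge c\lambda/2$ and that level $r$ has at most
$2(C\lambda)^r$ vertices. We abandon the exploration as soon as one of these
bounds is seen to fail. Let $R$ be the largest integer with
$(C\lambda)^R\le n^{0.9}$. Then $17\le R=o(\log n)$.

In round $r$, with $1\le r<R$, we first reveal the edges at the vertices of
level $r$ outside $F_r$. We then reveal those between $F_r$ and the vertices
discovered so far. At this point $n'=n-o(n)$ vertices are undiscovered, and
$F_{r+1}$ consists of those among them which have a neighbor in $F_r$.
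Conditionally on what has been revealed,
\[
|F_{r+1}|\sim\Bin\big(n',\,1-(1-p)^{|F_r|}\big).
\]
Since $p|F_r|=o(1)$, the mean and the variance are both
$(1+o(1))\lambda|F_r|$. As $\lambda|F_1|=\Omega(\log^2n)$, Chernoff's bound
and induction give $|F_{r+1}|\ge\lambda|F_r|/2$ for all $1\le r<R$, outside a
negligible event. Then $F_R\ne\emptyset$ and
$|F_r|\ge n^{-o(1)}\lambda^r$.

At the same point of round $r$, the size $|N^{r+1}(u)|$ is known, and
$|N^{r+1}(w)|$ is a known number plus $|F_{r+1}|$. The two sizes agree with
conditional probability $O((\lambda|F_r|)^{-1/2})$. We have
$\lambda^R\ge n^{0.9-o(1)}/\lambda$ and $\lambda\le n^{1/20}$. For $r=R-1-j$
with $0\le j\le7$, this gives
\[
\lambda|F_r|\ge n^{0.85-j/20-o(1)} .
\]
The eight exponents add up to $5.4-o(1)$. The probability that the exploration
is not abandoned and that all eight equalities hold is thus at most
$n^{-2.7+o(1)}$. A union bound over $(u,w)$ proves (b).

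\subsection{Prescribed graphs with random links}

In dense graphs the sizes $|N^r(u)|$ carry too little information, and we use
the return weights instead. For the linear rule,
\begin{equation}\label{eq:omega}
\omega_1(u)=\prod_{v\in N_u}\frac1{d_v}\
\prod_{x\ne u}\frac{|N_x\setminus N_u|}{d_x}.
\end{equation}
We show that these numbers are positive and pairwise distinct, so that we can
take $R_u=1$.

Fix $u\ne w$, put $k=\lceil24/\delta\rceil$, and reveal the edges at $u$ and
$w$. At least $0.9n-2$ other vertices are joined to neither of them in $G_0$.
Hence, outside a negligible event,
\[
\big|N_u\setminus(N_w\cup\{u,w\})\big|\ge np/4,\qquad
|O|\ge n/5,
\]
where $O=V\setminus(N_u\cup N_w\cup\{u,w\})$. The first bound, applied to all
ordered pairs, shows that all degrees are at least two and,
by~\eqref{eq:positive}, that all $\omega_1(u)$ are positive.

Choose $2k$ distinct vertices $v_1,\tilde v_1,\dots,v_k,\tilde v_k$ in
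$N_u\setminus(N_w\cup\{u,w\})$. Let $O_i$ consist of the vertices of $O$ which
are joined in $G_0$ to neither $v_i$ nor $\tilde v_i$. Then $|O_i|\ge n/10$.
Let $M_i$ be the number of vertices of $O_i$ adjacent to exactly one of $v_i$
and $\tilde v_i$. It has the law $\Bin(|O_i|,2p(1-p))$, so that
$M_i\ge n^\delta/20$ outside a negligible event.

We now reveal the whole graph except, for each $i$ and each of these $M_i$
vertices, which one of $v_i$ and $\tilde v_i$ is its neighbor. The hidden
choices are independent and fair. The numbers $\xi_i$ of choices in favor of
$v_i$ are thus independent, with laws $\Bin(M_i,1/2)$.

Both $v_i$ and $\tilde v_i$ lie in $N_u\setminus N_w$. For every vertex $x$
other than the $2k$ chosen ones, the hidden choices therefore change none of
$d_x$, $|N_x\setminus N_u|$ and $|N_x\setminus N_w|$. By~\eqref{eq:omega}, a
chosen vertex $v$ contributes to the ratio $\omega_1(u)/\omega_1(w)$ the
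factor
\[
\frac{|N_v\setminus N_u|}{d_v\,|N_v\setminus N_w|}.
\]
For $v=v_i$, each of these three numbers is $\xi_i$ plus a known nonnegative
integer. For $v=\tilde v_i$, each is $M_i-\xi_i$ plus a known nonnegative
integer. The event $\omega_1(u)=\omega_1(w)>0$ thus implies an equation of the
form treated in Lemma~\ref{lem:arith} of~\ref{app:arith}. Its probability is
at most $n^{-k\delta/8+o(1)}\le n^{-3+o(1)}$. A union bound over $(u,w)$
proves (c), and completes the proof of Theorem~\ref{thm:random}.\qed

\section{Density, influence and control theory}\label{sect:control}

\subsection{Comparison with linear observability}

Consider the linear rule. Put $\theta=1-2\epsilon$, and let $P_{ij}=1/d_i$ for
$j\in N_i$ and $P_{ij}=0$ otherwise. As in~\cite{TLC}, the deviations
$\tilde p_i(t)=\mathbb P(s_i(t)=1)-1/2$ form a linear system
\[
\tilde{\mathbf p}(t+1)=\theta P\,\tilde{\mathbf p}(t),\qquad
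\mathbb E\rho(t)-\tfrac12=\mathbf c^T\tilde{\mathbf p}(t),\qquad
\mathbf c=\tfrac1n(1,\dots,1)^T .
\]
If all $d_i$ are equal, then $\mathbf c^TP=\mathbf c^T$. The observability
matrix has rank one and, for $\epsilon>0$, the observability Gramian is
$\mathbf c\mathbf c^T/(1-\theta^2)$. The stationary autocorrelation of $\rho$
is $\theta^{|t|}$. None of these quantities depends on the edges. By
Theorem~\ref{thm:random}(a) and Corollary~\ref{cor:classes}(a), the same
output nevertheless determines almost every $d$-regular graph, for $d\ge3$
fixed and all but finitely many noise levels.

\subsection{Influence of an agent}

Following~\cite{TLC}, the \emph{influence} of agent $i$ is the stationary mean
density when $s_i$ is forced to 1. An isomorphism preserves influences.
Whenever Corollary~\ref{cor:classes}(a) or (b) applies, the density alone
therefore determines the list of the $n$ influences. To attach its influence
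to a named agent, it is enough to observe this agent together with the
density.

\begin{corollary}\label{cor:agent}
Let $i$ be an agent of a resolved system $\Sigma$, and let $i'$ be an agent of
a system $\Sigma'$. Suppose that no isomorphism maps $(\Sigma,i)$ to
$(\Sigma',i')$. Then, for all but finitely many $\epsilon\in(0,1/2)$, the
stationary processes $(s_i,\rho)$ and $(s'_{i'},\rho')$ have different laws.
\end{corollary}

\begin{proof}
Suppose that the laws agree for infinitely many $\epsilon$. Given
$\rho(-1)=0$, $\rho(0)=1/n$ and $s_i(0)=1$, the configuration at time $0$ is
$\{i\}$. As in the proof of Theorem~\ref{thm:main}, the resulting polynomial
identities extend to $\epsilon=0$. They give $\Phi_0=\Phi'_0$, and also
$\langle\Lambda_{\{i\}}M\rangle=\langle\Lambda_{\{i'\}}M'\rangle$ for all
$(M,M')\in\mathcal A$. Let $\phi$ be the isomorphism of
Proposition~\ref{prop:core}. The choice
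$(M,M')=(\Lambda_{\{i\}},\Lambda_{\{\phi(i)\}})$ gives $\phi(i)=i'$, a
contradiction.
\end{proof}

\subsection{Two graphs with the same density}

Some hypothesis on the graph is necessary. Let $G$ consist of two disjoint
triangles and a hub joined to their six vertices. Let $\pi$ be an involutive
automorphism which exchanges the triangles and fixes the hub. Define $G'$ by
$N'_v=\pi(N_v)$. This operation is known as dual Seidel
switching~\cite{Hae}, and here $G'$ is a hexagon joined to the hub.

Consider the linear rule and $\epsilon>0$. If $s(t)$ follows the model on $G$,
then by~\eqref{eq:dyn}
\[
s'_v(t)=s_{\pi^t(v)}(t)
\]
follows the model on $G'$. The uniform law and the steady state of $G$ are
invariant under $\pi$. From either start, the two density processes thus have
the same law. For every even delay $\tau$, each agent also has the same
delayed multi-information $I\big(s_i(t);\sum_{j\ne i}s_j(t+\tau)\big)$ in the
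two graphs.

The influences are different. When $s_i$ is forced to 1, the stationary means
$h_j=2\,\mathbb Es_j-1$ satisfy $h_i=1$ and $h_j=\theta(Ph)_j$ for $j\ne i$.
With $\Gamma=\sum_{t\ge0}\theta^tP^t$, the influence of $i$ is therefore
\[
\frac12+\frac1{2n}\,\frac{\sum_j\Gamma_{ji}}{\Gamma_{ii}} .
\]
Since $(P')^t(j,i)=P^t(j,\pi^t(i))$, the numerator is the same in both graphs.
Let $i$ belong to a triangle. Walks from $i$ which visit the hub end at $i$
and at $\pi(i)$ with equal probabilities, while the other walks cannot reach
$\pi(i)$. Thus $P^t(i,i)\ge P^t(i,\pi(i))$, with strict inequality for $t=3$.
It follows that $\Gamma'_{ii}<\Gamma_{ii}$, and $i$ is strictly more
influential in $G'$.

\section{Conclusions}

For resolved systems, the anonymous density contains the graph and the rules
of all agents. This holds without noise, and in the steady state outside the
exceptional noise levels of Theorem~\ref{thm:main}. Random regular graphs of
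fixed degree $d\ge3$ are resolved with high probability for all rules
satisfying~\eqref{eq:rule}. For the linear rule, the same is true of binomial
random graphs from just above the connectivity threshold up to $p=1/2$. In
these cases, passive observation determines what an intervention would do,
even when the linear observability analysis detects a single mode.

The results have three limitations. We have not shown that the exceptional
noise levels can be removed. The forced return needs undirected links and
fails when one neighborhood contains another, so trees, including unperturbed
scale-free trees, are not covered. Finally, the proof uses very rare
fluctuations of the density and does not provide an efficient estimator. The
observation time needed for reconstruction remains open.

\appendix

\section{Probability that two return weights coincide}\label{app:arith}

We use the divisor bound \cite[Theorem~315]{HW}: an integer $H$ has
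$H^{o(1)}$ divisors as $H\to\infty$.

\begin{lemma}\label{lem:arith}
Fix an integer $k\ge1$ and $\delta>0$. For $1\le i\le k$, let $M_i$ and
$\alpha_{i1},\dots,\alpha_{i6}$ be integers in $[0,n]$, with
$M_i\ge n^\delta/20$, and put
\[
A_i(x)=\frac{(x+\alpha_{i1})(M_i-x+\alpha_{i2})}
{(x+\alpha_{i3})(x+\alpha_{i4})(M_i-x+\alpha_{i5})(M_i-x+\alpha_{i6})} .
\]
Let the variables $\xi_i\sim\Bin(M_i,1/2)$ be independent. Uniformly in these
parameters and in $a>0$,
\[
\mathbb P\Big(\prod_{i=1}^kA_i(\xi_i)=a\Big)\le n^{-k\delta/8+o(1)} .
\]
\end{lemma}

\begin{proof}
Outside a negligible event, $M_i/4\le\xi_i\le3M_i/4$ for all $i$, and we
consider only such outcomes. All the linear factors then take integer values
in $[n^\delta/80,2n]$. If the equation has a solution, we can write
$a=a_1/a_2$ with positive integers $a_1$ and $a_2\le(2n)^{4k}$.

We cancel common linear factors and write $A_i=g_i/h_i$, where the polynomials
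$g_i$ and $h_i$ have no common root. At least two linear factors remain in
$h_i$. Let $\ell_i$ be one of them, and let $\kappa_i$ be the value of $g_i$
at the root of $\ell_i$. Then $\kappa_i$ is a nonzero integer of size
$n^{O(1)}$, and $g_i(x)\equiv\kappa_i$ modulo $\ell_i(x)$ for integer $x$. The
equation $a_2\prod_jg_j(\xi_j)=a_1\prod_jh_j(\xi_j)$ therefore implies
\begin{equation}\label{eq:divides}
\ell_i(\xi_i)\ \Big|\ a_2\,\kappa_i\prod_{j\ne i}g_j(\xi_j)
\qquad\text{for every }i .
\end{equation}
For $I\subseteq\{1,\dots,k\}$, put
\[
H_I=a_2\prod_{j=1}^k|\kappa_j|\ \prod_{j\in I}g_j(\xi_j).
\]
If $I$ and $I'$ partition the indices other than $i$, then
by~\eqref{eq:divides} $\ell_i(\xi_i)$ divides $H_IH_{I'}$. At least one of
$H_I$ and $H_{I'}$ thus has a common divisor with $\ell_i(\xi_i)$ which is at
least
\[
L=(n^\delta/80)^{1/2}.
\]
For a uniformly chosen subset $I$, each index $i$ consequently has probability
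at least $1/4$ of satisfying both $i\notin I$ and
$\gcd(\ell_i(\xi_i),H_I)\ge L$. Every solution therefore admits disjoint sets
$I$ and $J$, with $|J|\ge k/4$, such that this lower bound on the greatest
common divisor holds for all $i\in J$.

Fix $I$ and $J$, and condition on $(\xi_j)_{j\in I}$. The integer
$H_I\le n^{O(k)}$ is now fixed and has $n^{o(1)}$ divisors. The binomial law
is unimodal, with atoms $O(M_i^{-1/2})$. For each divisor $e\ge L$ of $H_I$,
it follows that
\[
\mathbb P\big(e\mid\ell_i(\xi_i)\big)\le\frac1e+O(M_i^{-1/2})
=O(n^{-\delta/2}).
\]
Hence $\gcd(\ell_i(\xi_i),H_I)\ge L$ has conditional probability at most
$n^{-\delta/2+o(1)}$. These events are conditionally independent for
$i\in J$. There are at most $3^k$ choices of $(I,J)$, and summing over them
proves the lemma.
\end{proof}

\end{document}
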